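\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem*{definition*}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jj}{\mathrm{j}}

\title{\bf Full-State Linearization of Planar MAVs with Damped Passive Joints: One Passive Link Is Flat, Two at Distinct Joints Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ali, Gabellieri and Franchi introduced a family of planar multirotors whose propellers are carried by passive pendular links and, possibly, by one moment-actuated link. They linearized the pose of the vehicle with one link of each kind, leaving two-dimensional zero dynamics. We determine which members of the family can be linearized with no zero dynamics at all. We assume at least two links, distinct joints, and nonzero viscous friction and center-of-mass offset on each passive link. The vehicle with one link of each kind is differentially flat. An explicit compensator of dimension seven linearizes its whole state at every hover where the two joints are not vertically aligned, and no compensator does so at the remaining hovers. Every other member fails to be dynamically feedback linearizable on any open set, whatever the dimension of the compensator. We also find, for any number of links, exactly the hovers at which the pose is input/output linearizable.
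\end{abstract}

\section{Introduction}
A Multirotor Aerial Vehicle (MAV) with parallel fixed propellers must lean in order to accelerate sideways, so it cannot hover at an arbitrary orientation. Omnidirectional designs lift this restriction with propellers fixed in different directions \cite{Tognon,Brescianini} or tilted by servomotors \cite{Voliro}. The usual price is extra actuators, or thrust components that cancel each other at rest.

Ali, Gabellieri and Franchi \cite{AGF} avoid both costs in the vertical plane by mounting $N$ propellers on links hinged to the main body. All links are passive pendula in their Type~1, whereas one link is moment-actuated in their Type~2. Their main theorem takes the pose of the main body as the output. It states that Type~1 is not input/output (I/O) feedback linearizable at hover, and that Type~2 with $N=2$ is dynamically I/O linearizable with stable zero dynamics. The proof excludes two orientations and examines stability by simulation. The concept was later carried to three dimensions by the PenduMAV \cite{Pendu}, with a Lyapunov analysis of the zero dynamics.

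In both works the passive links stay outside the linearized subsystem. Their oscillations decay at a rate set by the mechanics, which the gains cannot change. It is natural to ask whether another output linearizes the whole state, as happens for differentially flat systems \cite{FLMR}.

Existing results do not settle this question. The center of oscillation is a classical linearizing output for the planar VTOL aircraft \cite{MDP} and for manipulators with a frictionless passive last joint \cite{DLO}; see also \cite{RM}. We borrow that idea, but here friction couples the passive link to the rotation of the main body. On the negative side, the standard obstruction is the ruled-manifold criterion of Sluis and Rouchon \cite{Sluis,Rouchon}. It is satisfied by every control-affine system, including these vehicles, and ruling out linearizability of a ruled system is difficult even in low dimension \cite{AP}.

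Our main contribution is a complete answer for the planar family with $N\ge2$, distinct joints, and nonzero friction and center-of-mass offset on each passive link (Theorem~\ref{thm:main}). Type~2 with $N=2$ is flat, and a flat output consists of the center of oscillation of the passive link and the \emph{passive joint angle}. It is fully linearizable at hover at all orientations but two, and these two cannot be recovered. No other member is fully linearizable anywhere (Prop.~\ref{prop:two}). As secondary results, we extend the I/O statement of \cite{AGF} to every $N$ with an exact condition, and we show that no $C^1$ time-invariant feedback stabilizes Type~1 at hover.

Sec.~\ref{sec:model} sets up the model. The obstruction is proved in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:control} contains the main theorem and the control law, and Sec.~\ref{sec:perf} draws the consequences for regulation and motion planning.

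\section{Dynamic Model}
\label{sec:model}
We consider the vehicles of \cite{AGF}, written in absolute angles and with links that may differ from each other. Let $R(\cdot)$ be the planar rotation matrix, $a^\perp=R(\pi/2)a$ and $a\times b=a^\perp\cdot b$. Let $\hat e=(0,1)^T$ point upward and put $\gamma=g\hat e$.

The main body has mass $m_b>0$, inertia $I_b>0$, center of mass (CoM) $p\in\R^2$ and orientation $\phi$. Its pose is $h=(p,\phi)$. There are $N\ge2$ links, hinged at
\[
p_i=p+R(\phi)r_i,\qquad r_1,\dots,r_N\ \text{pairwise distinct}.
\]
Link $i$ has absolute angle $\alpha_i$, joint angle $\theta_i=\alpha_i-\phi$, axis $e_i=R(\alpha_i)\hat e$ and normal $n_i=e_i^\perp$. Its mass is $m_i$, its inertia is $I_i$, and its CoM is $c_i=p_i-d_ie_i$. Its thrust $f_ie_i$ acts along a line through $p_i$. The first $P$ links are \emph{passive}: they have $m_i,I_i,d_i>0$ and a viscous friction coefficient $b_i>0$.
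\begin{itemize}
\item \textbf{Type 1}: $P=N$, and the input is $u=(f_1,\dots,f_N)$.
\item \textbf{Type 2}: $P=N-1$. Link $N$ is frictionless and moment-actuated, with $d_N=0$. The input is $u=(f_1,\dots,f_N,\tau)$, where
\begin{equation}
\ddot\alpha_N=\tau. \label{eq:act}
\end{equation}
\end{itemize}
Equation \eqref{eq:act} is exact for the coupled-rotor option of \cite{AGF}, with $\tau$ proportional to the thrust difference. For the servo option we adopt the model of \cite{AGF}, which neglects the inertia of link $N$ and commands $\ddot\theta_N$. An invertible static feedback turns it into \eqref{eq:act}.

The Euler--Lagrange equations for $q=(p,\phi,\alpha_1,\dots,\alpha_P)$ are
\begin{gather}
m_b(\ddot p+\gamma)+\sum_{i=1}^N m_i(\ddot c_i+\gamma)=W_f, \label{eq:force}\\
I_b\ddot\phi+\sum_{i=1}^N m_i(p_i-p)\times(\ddot c_i+\gamma)-\sum_{i=1}^P b_i\dot\theta_i=W_m, \label{eq:moment}\\
(I_i+m_id_i^2)\ddot\alpha_i-m_id_i(\ddot p_i+\gamma)\cdot n_i+b_i\dot\theta_i=0, \label{eq:link}
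\end{gather}
with $i\le P$ in \eqref{eq:link}. The thrust wrench $W=(W_f,W_m)$ is
\[
W_f=\sum_{i=1}^N f_ie_i,\qquad W_m=\sum_{i=1}^N f_i\,(p_i-p)\times e_i .
\]
In matrix form, with a positive definite mass matrix $M$,
\begin{equation}
M(q)\ddot q+C(q,\dot q)=(W,0). \label{eq:EL}
\end{equation}
The state is $x=(q,\dot q)$ for Type~1 and $x=(q,\dot q,\alpha_N,\dot\alpha_N)$ for Type~2.

For a passive link we define
\[
\ell_i=\frac{I_i+m_id_i^2}{m_id_i},\quad \beta_i=\frac{b_i}{m_id_i},\quad y_i=p_i-\ell_ie_i .
\]
The point $y_i$ is its center of oscillation. Since $\ddot e_i\cdot n_i=\ddot\alpha_i$, equation \eqref{eq:link} is equivalent to
\begin{equation}
(\ddot y_i+\gamma)\cdot n_i=\beta_i\dot\theta_i . \label{eq:key}
\end{equation}

We finish with the equilibria. The vehicle is assumed balanced: there are $f_i^*>0$ with $\sum f_i^*=m_{tot}\,g$ and $\sum(f_i^*-m_ig)r_i=0$, where $m_{tot}$ is the total mass. In \cite{AGF}, $f_i^*=m_{tot}\,g/N$. Every pose then gives an equilibrium $(x_d,u_d)$ with zero velocities, all $\alpha_i=0$, $f_i=f_i^*$ and $\tau=0$. It has no internal forces, and we call it a \emph{hover}.

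A hover is \emph{degenerate} if all the joints lie on one vertical line. When the joints are collinear, as they are for $N=2$, this occurs at exactly two orientations ($\phi=\pm\pi/2$ in \cite{AGF}). Otherwise it never occurs.

\section{Linearizability Analysis}
\label{sec:analysis}
We first fix the notions of linearizability, and then show that two passive links exclude the stronger one.

\begin{definition*}
A \emph{compensator} is a smooth system
\[
\dot\zeta=F_c(x,\zeta,v),\qquad u=U_c(x,\zeta,v),
\]
defined on a nonempty open set, with $\zeta$ and $v$ of any finite dimensions. It \emph{fully linearizes} the vehicle if a diffeomorphism $Z=Z(x,\zeta)$ turns the closed loop into a controllable linear system $\dot Z=A_0Z+B_0v$. It \emph{I/O linearizes the pose} if $v\in\R^3$ and, in closed loop, $h_l^{(k_l)}=v_l$ for $l=1,2,3$ and some integers $k_l$. It does either \emph{at a hover} $(x_d,u_d)$ if its domain contains a closed-loop equilibrium $(x_d,\zeta_d,0)$ at which $U_c=u_d$.
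\end{definition*}

The compensator need not be endogenous. Flat systems are fully linearizable \cite{FLMR}, so the next result also excludes flatness.

\begin{prop}
\label{prop:two}
If $P\ge2$, no compensator fully linearizes the vehicle.
\end{prop}

\begin{proof}
Suppose that one does. We use only \eqref{eq:key} for $i=1,2$. As in \cite{Sluis,Rouchon}, we differentiate with respect to the highest derivative of a linearizing output. This forces the main body and the two links to move as a linkage with one degree of freedom. We then show that no such motion is compatible with the dynamics.

\emph{Step 1: Parameterization.}
We apply a linear change of $Z$ and an invertible linear feedback, and we fix any input that does not act on $Z$. The closed loop becomes a set of integrator chains with outputs $z_1,z_2,\dots$. Thus $x$ is a smooth function on a nonempty open set $\mathcal U$ of the space with coordinates $z_l^{(k)}$, taken up to a sufficiently high order. This function is a submersion, because $Z\mapsto(x,\zeta)$ is a diffeomorphism.

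Let $D=\sum z_l^{(k+1)}\partial/\partial z_l^{(k)}$. Every point of $\mathcal U$ is the jet of a closed-loop solution. Hence $\omega_i:=D\alpha_i$ is the component $\dot\alpha_i$ of $x$, and
\begin{equation}
(D^2y_i+\gamma)\cdot n_i=\beta_iD\theta_i\quad\text{on }\mathcal U,\quad i=1,2. \label{eq:jet}
\end{equation}

Put $\rho=p_1-p_2$, $L=|\rho|=|r_1-r_2|>0$ and $\Delta=y_1-y_2$. Consider these conditions on the state:
\begin{itemize}
\item[(G1)] no two of $e_1,e_2,\rho$ are parallel or orthogonal;
\item[(G2)] $\Delta\cdot n_1\ne0$ and $\Delta\cdot n_2\neq0$;
\item[(G3)] $\dot\alpha_1\ne0$.
\end{itemize}
They require finitely many nonzero analytic functions not to vanish, so they define an open dense set. A submersion is an open map, so we may shrink $\mathcal U$ until they hold throughout.

\emph{Step 2: Highest derivatives.}
The function $\bar q=(p,\phi,\alpha_1,\alpha_2)$ is not locally constant, so it depends on the jet of some $z_l$. Fix this $l$ and write $\partial_k=\partial/\partial z_l^{(k)}$, with $\partial_{-1}=0$. Let $K$ be the largest index with $\partial_K\bar q\not\equiv0$, and let a prime denote $\partial_K$. Shrink $\mathcal U$ so that $\bar q'\ne0$ everywhere.

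We have $\partial_kD=D\partial_k+\partial_{k-1}$. So every smooth function $F$ of $\bar q$ satisfies
\begin{gather*}
\partial_{K+1}DF=\partial_{K+2}D^2F=F',\\
\partial_{K+1}D^2F=2DF'+\partial_{K-1}F .
\end{gather*}
Applying $\partial_{K+2}$ to \eqref{eq:jet} gives $y_i'\cdot n_i=0$. Write $y_i'=\mu_ie_i$, so that $Dy_i'\cdot n_i=\mu_i\omega_i$, and put $w_i=\partial_{K-1}y_i$. Applying $\partial_{K+1}$ to \eqref{eq:jet} gives
\begin{equation}
2\mu_i\omega_i+w_i\cdot n_i=\beta_i\theta_i' . \label{eq:star}
\end{equation}
Applying $\partial_{K+1}$ to \eqref{eq:star} gives $\mu_i\alpha_i'=0$. After shrinking $\mathcal U$ again, each of the two links is of one of the following kinds on all of $\mathcal U$.

A \emph{rotating} link has $\alpha_i'\ne0$ and $y_i'=0$. Then $p_i'=\ell_i\alpha_i'n_i$ and $w_i'=\partial_{K-1}y_i'=0$.

A \emph{sliding} link has $\alpha_i'=0$. Then $p_i'=\mu_ie_i$. For such a link set $s_i=p_i\cdot e_i$, $a_i=\partial_{K-1}\alpha_i$ and $\eta_i=w_i\cdot n_i$. We obtain
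\begin{gather*}
s_i'=\mu_i,\qquad a_i'=0,\qquad \omega_i'=a_i,\\
\eta_i'=\partial_{K-1}(\mu_ie_i)\cdot n_i=a_i\mu_i .
\end{gather*}

By (G1), the three vectors in the identity $p_1'-p_2'=\phi'\rho^\perp$ lie on three distinct lines through the origin. If one of them vanishes, all do, and then $\bar q'=0$. Hence $p_1'$, $p_2'$ and $\phi'$ vanish nowhere.

We now restrict everything to a short segment in $\mathcal U$ along which only $z:=z_l^{(K)}$ varies, and use $\phi$ as its parameter. Write $\delta=d/d\phi$ and $\sigma=\delta z=1/\phi'$. For a rotating link, $y_i$ and $w_i$ are constant, $\delta\alpha_i\ne0$, and \eqref{eq:star} becomes
\begin{equation}
(w_i\cdot n_i)\,\sigma=\beta_i\,\delta\theta_i . \label{eq:R}
\end{equation}
For a sliding link, $\alpha_i$, $a_i$ and $p_i\cdot n_i$ are constant, $\delta s_i\neq0$, and
\begin{gather}
2\omega_i\,\delta s_i+\eta_i\sigma=-\beta_i, \label{eq:S1}\\
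\delta\eta_i=a_i\,\delta s_i,\qquad \delta\omega_i=a_i\sigma . \label{eq:S2}
\end{gather}
The segment thus describes a four-bar linkage, a slider-crank or a double slider. Steps 4--6 exclude these in turn.

\emph{Step 3: Expansions at infinity.}
Identify the oriented Euclidean plane with $\C$, with imaginary unit $\jj$. Write $\rho=L\Phi$, and let $E_i$ represent $e_i$. Then $|\Phi|=|E_i|=1$, $\delta\Phi=\jj\Phi$, and
\begin{equation}
\jj\,\delta\theta_i=\frac{\delta(E_i/\Phi)}{E_i/\Phi},\qquad
w_i\cdot n_i=\frac{\jj}{2}\Bigl(\bar w_iE_i-\frac{w_i}{E_i}\Bigr). \label{eq:cplx}
\end{equation}

Let $\mathcal F$ be a field of meromorphic functions of $\phi$ on the segment that is a finite extension of $\C(\Phi)$. The field of Puiseux series in $1/\Phi$ is algebraically closed \cite[Ch.~IV]{Walker}, so $\mathcal F$ embeds in it over $\C(\Phi)$. A derivation extends uniquely to an algebraic extension in characteristic zero. Therefore $\mathcal F$ is closed under $\delta$, and under any such embedding $\delta$ acts as $\jj\Phi\,d/d\Phi$.

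Let $\deg F$ be the largest exponent of $\Phi$ in the series of $F$, with $\deg0=-\infty$. Termwise differentiation shows that
\begin{equation}
\begin{aligned}
\deg\delta F&=\deg F&&\text{if }\deg F\neq0,\\
\deg\delta F&<0&&\text{if }\deg F=0 .
\end{aligned} \label{eq:deg}
\end{equation}

\emph{Step 4: Both links rotate.}
Here $\Delta$ is constant, and it is nonzero by (G2). The loop closure and its conjugate read
\begin{align}
L\Phi&=\Delta+\ell_1E_1-\ell_2E_2, \label{eq:c1}\\
L/\Phi&=\bar\Delta+\ell_1/E_1-\ell_2/E_2 . \label{eq:c2}
\end{align}
By (G1) and the implicit function theorem, $E_1$ and $E_2$ are analytic in $\phi$. Eliminating $E_2$ gives a quadratic equation for $E_1$ over $\C(\Phi)$, whose leading coefficient is a nonzero multiple of $L/\Phi-\bar\Delta$. So Step~3 applies to $\C(\Phi,E_1)$, which contains $E_2$.

By \eqref{eq:c1}, one of $E_1,E_2$ has positive degree. By symmetry let it be $E_1$. Then \eqref{eq:c2} and $\Delta\ne0$ give $\deg E_2=0$. From \eqref{eq:c1},
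\begin{equation}
\frac{E_1}{\Phi}=\frac{L}{\ell_1}+\frac{\ell_2E_2-\Delta}{\ell_1\Phi}, \label{eq:ratio}
\end{equation}
and the last term has degree at most $-1$. Hence $\deg E_1=1$, and \eqref{eq:cplx}--\eqref{eq:deg} give $\deg\delta\theta_1\le-1$ and $\deg\delta\theta_2=0$.

Eliminating $\sigma$ from the two equations \eqref{eq:R} yields
\[
\beta_1\,\delta\theta_1\,(w_2\cdot n_2)=\beta_2\,\delta\theta_2\,(w_1\cdot n_1).
\]
The left side has degree at most $-1$, and the right side has degree $1$ unless $w_1=0$. So $w_1=0$, and \eqref{eq:R} gives $\delta\theta_1=0$. Thus $E_1/\Phi$ is constant, and the last term of \eqref{eq:ratio} vanishes. Then $E_2=\Delta/\ell_2$ is constant, which contradicts $\delta\alpha_2\ne0$.

\emph{Step 5: One link rotates and one slides.}
By symmetry let link 2 slide, and choose the real axis along $e_2$. The loop closure is
\begin{equation}
L\Phi=c_0+\ell_1E_1-s_2, \label{eq:c3}
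\end{equation}
where $c_0$ is constant and $H:=\operatorname{Im}c_0=\Delta\cdot n_2\neq0$. As before, $E_1$ and $s_2$ are analytic in $\phi$. Since $s_2$ is real,
\begin{equation}
\ell_1(E_1-1/E_1)=V,\qquad V:=L(\Phi-1/\Phi)-2\jj H . \label{eq:quad}
\end{equation}

This quadratic equation for $E_1$ is irreducible over $\C(\Phi)$. Indeed, its discriminant is $V^2+4\ell_1^2=Q_+Q_-/\Phi^2$, where
\[
Q_\pm=L\Phi^2-2\jj(H\pm\ell_1)\Phi-L .
\]
The polynomials $Q_\pm$ have no common root and do not vanish at $0$. Their discriminants $4L^2-4(H\pm\ell_1)^2$ cannot both be zero, because $H\ell_1\neq0$. So $Q_+Q_-$ has a simple root and is not a square.

The two Puiseux roots of \eqref{eq:quad} have product $-1$ and a sum of degree $1$, so one of them has degree $1$. By irreducibility, we may choose the embedding of $\mathcal F=\C(\Phi,E_1)$ that sends $E_1$ to this root. Then \eqref{eq:quad} gives
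\[
\ell_1E_1-L\Phi=-2\jj H+(\text{terms of degree}\le-1).
\]
With \eqref{eq:cplx} and \eqref{eq:c3}, it follows that
\[
\deg\delta\theta_1=-1,\qquad \deg s_2\le0,\qquad\deg\delta s_2\le-1 .
\]
In particular $\delta\theta_1\not\equiv0$. So \eqref{eq:R} gives $w_1\ne0$, $\sigma\in\mathcal F$ and $\deg\sigma=-2$.

By \eqref{eq:S2}, $\eta_2-a_2s_2$ is constant, so $\eta_2\in\mathcal F$ and $\deg\eta_2\le0$. Since $\beta_2>0$, equation \eqref{eq:S1} shows that
\[
\omega_2=-\frac{\beta_2+\eta_2\sigma}{2\,\delta s_2}
\]
lies in $\mathcal F$ and has degree at least $1$. By \eqref{eq:deg}, so does $\delta\omega_2$. But $\delta\omega_2=a_2\sigma$ has degree at most $-2$, a contradiction.

\emph{Step 6: Both links slide.}
Now $\rho-s_1e_1+s_2e_2$ is constant. Taking scalar products with $n_2$ and $n_1$ shows that $s_i-\psi_i$ is constant, where
\[
\psi_1=\frac{\rho\cdot n_2}{e_1\cdot n_2},\qquad \psi_2=-\frac{\rho\cdot n_1}{e_2\cdot n_1}.
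\]
These are linearly independent real combinations of $\cos\phi$ and $\sin\phi$, so they have no common zero. By \eqref{eq:S2}, $\eta_i-a_i\psi_i$ is constant and $\omega_i=a_iz+\omega_i^0$ with $\omega_i^0$ constant. Equation \eqref{eq:S1} becomes
\begin{equation}
\eta_i\,\sigma+2(\delta\eta_i)\,z=-\beta_i-2\omega_i^0\,\delta\psi_i,\qquad i=1,2. \label{eq:lin}
\end{equation}
The right side is not identically zero, so $\eta_i\not\equiv0$.

Suppose first that $a_1=a_2=0$. Then the $\eta_i$ are nonzero constants, and \eqref{eq:lin} gives two expressions for $\sigma$. Since $1,\delta\psi_1,\delta\psi_2$ are linearly independent, $\omega_1=\omega_1^0=0$. This contradicts (G3).

Otherwise we may assume $a_1\ne0$, as (G3) is no longer needed. Then $\eta_2/\eta_1$ is not constant. So the linear system \eqref{eq:lin} for $(\sigma,z)$ has determinant $2(\eta_1\delta\eta_2-\eta_2\delta\eta_1)\not\equiv0$. Hence $z$ is a rational function of $\cos\phi$ and $\sin\phi$, and our identities extend meromorphically to all $\phi$.

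Take any $i$ with $a_i\ne0$. Equations \eqref{eq:S1}--\eqref{eq:S2} give
\[
\delta(\eta_i^2\omega_i)=-a_i\beta_i\eta_i .
\]
Since $\eta_i^2\omega_i$ is periodic, $\eta_i$ has zero mean. Thus $\eta_i=a_i\psi_i$ and $\delta^2\eta_i=-\eta_i$. Integrating, with a constant $C_i$,
\begin{equation}
a_iz+\omega_i^0=\frac{a_i\beta_i\,\delta\eta_i+C_i}{\eta_i^2}. \label{eq:pole}
\end{equation}
The function $\delta\eta_1$ takes opposite nonzero values at consecutive zeros of $\psi_1$. So $z$ has a pole at some zero of $\psi_1$.

If $a_2\neq0$, then \eqref{eq:pole} with $i=2$ shows that every pole of $z$ is a zero of $\psi_2$. If $a_2=0$, then \eqref{eq:lin} with $i=2$ shows that $\delta z$ is a trigonometric polynomial, so $z$ has no pole. Both alternatives are contradictions.
\end{proof}

The proof never refers to the actuators. The conclusion therefore persists if further links or actuators are attached to the main body, as long as \eqref{eq:key} holds for two links at distinct joints.

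\section{Controller Design}
\label{sec:control}
We now state the main result. The control law is constructed in the proof of its first statement.

\begin{theorem}
\label{thm:main}
Consider the vehicles of Sec.~\ref{sec:model}, with $N\geq2$, distinct joints, and $b_i,d_i>0$ on each passive link.
\begin{enumerate}
\item Type~2 with $N=2$ is fully linearizable at a hover if and only if the hover is not degenerate. It has the flat output $(y_1,\theta_1)$, and a single compensator of dimension $7$, valid at all nondegenerate hovers, makes the whole closed loop diffeomorphic to
\begin{equation}
y_1^{(6)}=(v_1,v_2),\qquad\theta_1^{(5)}=v_3 \label{eq:brun}
\end{equation}
on an open set.
\item Type~2 with $N\ge3$ and Type~1 are not fully linearizable on any nonempty open set.
\item For every $N$, the pose of Type~2 is I/O linearizable at a hover if and only if the hover is not degenerate. In that case a compensator of dimension $4$ suffices, and its zero dynamics are locally exponentially stable.
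\item The pose of Type~1 is I/O linearizable at no hover. Moreover, no $C^1$ time-invariant feedback, static or dynamic, gives Type~1 an asymptotically stable equilibrium at a hover state.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement 1, construction.}
We drop the index of link 1 from $y,\alpha,\theta,e,n,\ell,\beta$. The triple $(y,\alpha,\theta)$ can replace $q$ as coordinates, since
\begin{equation}
\phi=\alpha-\theta,\qquad p=y+\ell e-R(\phi)r_1 . \label{eq:pose}
\end{equation}
Put $\lambda=(\ddot y+\gamma)\cdot e$. Equation \eqref{eq:key} then reads
\begin{equation}
\ddot y+\gamma=\lambda e+\beta\dot\theta\,n . \label{eq:acc}
\end{equation}
For $\lambda>0$ this relation can be inverted. With $G=\ddot y+\gamma$,
\begin{equation}
\lambda=\sqrt{|G|^2-\beta^2\dot\theta^2},\qquad
e=\frac{\lambda G-\beta\dot\theta\,G^\perp}{|G|^2}. \label{eq:inv}
\end{equation}
This is the reason for taking $\theta$ as the third output. The friction torque becomes a known signal, and $\alpha$ is found without integration.

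Next we relate the accelerations to $\chi=(f_1,f_2,\alpha_2)$. The wrench satisfies
\begin{equation}
W_m-(p_2-p)\times W_f=\kappa f_1,\qquad f_2e_2=W_f-f_1e, \label{eq:alloc}
\end{equation}
where
\[
\kappa=(p_1-p_2)\times e=(r_1-r_2)\times R(\theta)\hat e .
\]
For $\kappa\ne0$, the map $\chi\mapsto W$ is therefore a diffeomorphism from $\{f_2>0\}$ onto an open set.

For fixed $(q,\dot q)$, equation \eqref{eq:EL} is an affine bijection between the wrenches $W\in\R^3$ and the accelerations $\ddot q$ that satisfy \eqref{eq:link}. By \eqref{eq:acc}, these accelerations have the affine coordinates
\[
A=(\lambda,\ddot\alpha,\ddot\theta).
\]
Hence $A=\mathcal A(q,\dot q,\chi)$, where $\mathcal A$ is smooth and $\chi\mapsto\mathcal A$ is a diffeomorphism onto its image. Let $J=\partial\mathcal A/\partial\chi$, which is invertible. Differentiation along the dynamics gives
\begin{align}
\dot A&=\mathcal A_1(q,\dot q,\chi)+J\dot\chi, \label{eq:A1}\\
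\ddot A&=\mathcal A_2(q,\dot q,\chi,\dot\chi)+J\,(\ddot f_1,\ddot f_2,\tau)^T, \label{eq:A2}
\end{align}
with smooth functions $\mathcal A_1$ and $\mathcal A_2$.

The compensator has the state $\zeta=(f_1,f_2,\dot f_1,\dot f_2,\xi_1,\xi_2,\xi_3)$ and the equations
\begin{equation}
\begin{gathered}
(\ddot f_1,\ddot f_2,\tau)^T=J^{-1}\bigl((\xi_1,\nu_2,\xi_3)^T-\mathcal A_2\bigr),\\
\dot\xi_1=\xi_2,\qquad\dot\xi_2=\nu_1,\qquad\dot\xi_3=v_3,
\end{gathered} \label{eq:comp}
\end{equation}
with $\nu_1,\nu_2$ chosen below. Its first four states are the thrust integrators already used in \cite{AGF}. Its domain is
\[
\mathcal L=\{(x,\zeta):\ \kappa\neq0,\ f_2>0,\ \lambda>0\},
\]
with $v\in\R^3$ arbitrary.

By \eqref{eq:A2}, the closed loop satisfies $(\ddot\lambda,\lambda^{(3)},\theta^{(4)})=(\xi_1,\xi_2,\xi_3)$ and
\[
\lambda^{(4)}=\nu_1,\qquad\alpha^{(4)}=\nu_2,\qquad\theta^{(5)}=v_3 .
\]
Its $17$ states are $(q,\dot q,\chi,\dot\chi,\xi)$. We replace $\chi$ by $A$, and then $\dot\chi$ by $\dot A$ using \eqref{eq:A1}. This shows that
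\begin{equation}
\bigl(y,\dot y;\ \lambda,\dots,\lambda^{(3)};\ \alpha,\dots,\alpha^{(3)};\ \theta,\dots,\theta^{(4)}\bigr) \label{eq:coord}
\end{equation}
are coordinates on all of $\mathcal L$, with the angles taken on the circle.

Differentiating \eqref{eq:acc} $k\ge1$ times gives
\begin{equation}
y^{(k+2)}=\Gamma\begin{pmatrix}\lambda^{(k)}\\ \alpha^{(k)}\end{pmatrix}+\beta\theta^{(k+1)}n+Y_k . \label{eq:tri}
\end{equation}
Here $\Gamma=[\,e\ \ \ \lambda n-\beta\dot\theta e\,]$ has determinant $\lambda>0$. The term $Y_k$ involves only derivatives of $\lambda,\alpha$ of order less than $k$ and derivatives of $\theta$ of order at most $k$.

By \eqref{eq:inv} we can replace $(\lambda,\alpha)$ by $\ddot y$ in \eqref{eq:coord}. By \eqref{eq:tri} we can then replace $(\lambda^{(k)},\alpha^{(k)})$ by $y^{(k+2)}$ for $k=1,2,3$ in turn. Hence
\[
Z=(y,\dots,y^{(5)},\theta,\dots,\theta^{(4)})
\]
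is a diffeomorphism from $\mathcal L$ onto an open set. Finally, \eqref{eq:tri} with $k=4$ shows that the choice
\begin{equation}
(\nu_1,\nu_2)^T=\Gamma^{-1}\bigl((v_1,v_2)^T-\beta v_3n-Y_4\bigr) \label{eq:law}
\end{equation}
yields \eqref{eq:brun}.

The state and the input are now functions of $(y,\theta)$ and its derivatives, and $(y,\theta)$ is a function of $q$. So it is a flat output.

At a nondegenerate hover take $\zeta_d=(f_1^*,f_2^*,0,\dots,0)$. Then $\kappa\ne0$, $A=(g,0,0)$ and $\dot A=0$. So $(x_d,\zeta_d)\in\mathcal L$, and all derivatives of $y$ and $\theta$ in $Z$ vanish. This point is thus a closed-loop equilibrium for $v=0$, with $u=u_d$.

\emph{Statement 1, necessity.}
Let $J_x$ and $J_u$ be the Jacobians of the plant vector field at a degenerate hover. Changing the pose gives a three-parameter family of equilibria with $u=u_d$. Both thrusts act along the same line, so $(x_d,\,u_d+s(1,-1,0))$ is also an equilibrium for every $s$. The $10\times13$ matrix $[J_x\ J_u]$ therefore has a kernel of dimension at least $4$, and some row vector $c\ne0$ satisfies $cJ_x=0$ and $cJ_u=0$.

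For any compensator, $(c,0)$ annihilates both Jacobians of the closed loop at an equilibrium over this hover. The linear approximation of the closed loop is then uncontrollable. So the closed loop is not diffeomorphic to a controllable linear system.

\emph{Statement 2.}
These vehicles have $P\ge2$, so Prop.~\ref{prop:two} applies.

\emph{Statement 3.}
Sufficiency follows the dynamic extension of \cite{AGF,Pendu}. At a nondegenerate hover, some $k<N$ has $(p_k-p_N)\times\hat e\ne0$. Set $f_i=f_i^*$ for $i\notin\{k,N\}$, and let $\chi=(f_k,f_N,\alpha_N)$. As in \eqref{eq:alloc}, $\partial W/\partial\chi$ is invertible near the hover.

By \eqref{eq:EL}, $\ddot h=h_0(q,\dot q)+\Lambda(q)W$, where $\Lambda$ is the leading $3\times3$ block of $M^{-1}$ and is positive definite. Put two integrators on each of $f_k$ and $f_N$. Then $h^{(4)}$ is affine in $(\ddot f_k,\ddot f_N,\tau)$ with the invertible coefficient $\Lambda\,\partial W/\partial\chi$, so feedback achieves $h^{(4)}=v$.

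The same invertibility shows that $h,\dots,h^{(3)}$ and $(\alpha_i,\dot\alpha_i)_{i<N}$ are local coordinates. When $h$ is constant, \eqref{eq:link} reduces to
\begin{equation}
\ell_i\ddot\alpha_i+\beta_i\dot\alpha_i+g\sin\alpha_i=0,\qquad i<N. \label{eq:zd}
\end{equation}
These are the zero dynamics. Their linearization at the origin is Hurwitz, because $\ell_i,\beta_i,g>0$.

At a degenerate hover all thrust columns of $J_u$ coincide, so $\operatorname{rank}J_u\le2$. The transfer matrix from $u$ to $h$ of the linear approximation then has rank at most $2$. For any compensator, the closed-loop transfer matrix from $v$ to $h$ has that matrix as a left factor. It therefore cannot equal $\operatorname{diag}(s^{-k_1},s^{-k_2},s^{-k_3})$.

\emph{Statement 4.}
The first claim is the negative part of \cite[Thm.~1]{AGF}. It also follows from the preceding paragraph, since all thrusts of Type~1 are vertical at hover and so $\operatorname{rank}J_u\le2$.

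For the second claim we use Brockett's condition \cite{Brockett}: a $C^1$ vector field on $\R^n$ maps every neighborhood of an asymptotically stable equilibrium onto a neighborhood of $0$. Write the closed loop in the coordinates $(q,M(q)\dot q,\zeta)$. Suppose that, near the hover, the first block of its vector field is $0$ and the second is $(\varepsilon,0,\dots,0)$.

Then $\dot q=0$, and the second block equals $(W,0)-C(q,0)$. Its last $N$ entries are $-m_id_ig\sin\alpha_i$, so all $\alpha_i=0$. All thrusts and weights are then vertical, which gives $\varepsilon=0$. No value with $\varepsilon\neq0$ is attained, and Brockett's condition fails.
\end{proof}

The proof of Statement 1 never divides by $\beta$, so that statement also holds for a frictionless passive joint.

\section{Regulation and Planning Results}
\label{sec:perf}
Full linearization gives direct control over the passive link.

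\begin{corollary}
Consider Type~2 with $N=2$.
\begin{enumerate}
\item At each nondegenerate hover, the whole closed-loop state can be locally exponentially stabilized at any prescribed rate.
\item Let two nondegenerate hovers have the same sign of $\kappa$, and let $\varepsilon>0$. Then a smooth trajectory joins them exactly, in finite time, with $|u(t)-u_d|<\varepsilon$ throughout. For small $\varepsilon$ all thrusts stay positive.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is pole placement for \eqref{eq:brun}.

For the second, note that $\kappa$ is a sinusoid in $\theta$, so each of its signs defines an arc. Choose a smooth path $(\tilde y,\tilde\theta)(s)$, $s\in[0,1]$, between the output values of the two hovers. Take it constant near both ends and with $\kappa\neq0$ throughout. Set $(y,\theta)(t)=(\tilde y,\tilde\theta)(t/T)$.

As $T\to\infty$, $v(t)$ tends uniformly to zero and $Z(t)$ tends uniformly to the compact set of hover equilibria along the path. That set lies in the open set $Z(\mathcal L)$, and $u=u_d$ on it when $v=0$. For large $T$, the preimage of $Z(t)$ is the required trajectory.
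\end{proof}

In comparison, linearizing the pose leaves in the closed loop the two eigenvalues of \eqref{eq:zd}. Their product is $g/\ell_1$, so the decay rate never exceeds $\sqrt{g/\ell_1}$, whatever the gains and the friction. The nominal data of \cite{AGF} are $m_1=2\,$kg, $d_1=0.5\,$m, $I_1\approx0.002\,$kg\,m$^2$ and $b_1=0.9\,$N\,m\,s/rad. They fix these eigenvalues at about $(-0.90\pm4.33\jj)\,\mathrm{s}^{-1}$.

With \eqref{eq:comp} and \eqref{eq:law}, all $17$ eigenvalues can be assigned. In exchange, the pose components are no longer decoupled during transients. They follow from the flat output through \eqref{eq:pose} and \eqref{eq:inv}.

\section{Conclusion}
We classified the planar MAVs of \cite{AGF}, with distinct joints and damped pendular links, by dynamic feedback linearizability of the whole state. Exactly one member has this property, namely the three-input vehicle with one passive link. Its zero dynamics disappear after a change of output and the addition of three integrators, at every hover except those with vertically aligned joints. A second passive link destroys the property everywhere, although the pose of Type~2 remains I/O linearizable with exponentially stable zero dynamics at nondegenerate hovers. All results concern the nominal planar model. Robustness of the new controller and the corresponding classification for spatial vehicles such as that of \cite{Pendu} are left for future work.

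\end{document}
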